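# Sharp limits of rerandomization for variance reduction along a survival curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization lowers the pointwise asymptotic variance of the Kaplan-Meier estimator and of its censoring-weighted version. We determine how large the reduction can be at all times in a follow-up window at once, for a continuous treatment-specific survival function. The answer depends on the window only through its length $L$ on the log-odds scale. To obtain a fraction $\gamma$ of the largest possible pointwise reduction, Mahalanobis rerandomization needs at least $L\tan(\pi\gamma/2)/(2\pi)$ covariates. With a vanishing balance threshold, this count is sharp to within three. For arbitrary rules that select among simple randomizations without asymptotic conditional bias, we find the least expected number of draws within a factor of 6.1, together with its exact asymptotic constant. Its exponential order is $\exp[L\gamma^2/\{8(1-\gamma)\}]$. Under equal allocation and independent censoring, we also find the best uniform gain from polynomially many draws on windows that expand with the sample size. The lower bounds apply even if the designer knows the outcome distribution. Sharpness is shown under an explicit law with one prognostic variable.

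*Keywords:* Acceptance probability; Hardy's inequality; Kaplan-Meier estimator; Ornstein-Uhlenbeck process; Randomized experiments; Rerandomization

## 1 Introduction

Rerandomization (Morgan and Rubin, 2012) draws treatment allocations until one meets a covariate balance criterion. Its large-sample effect is known for average effects (Li et al., 2018; Wang and Li, 2022), M-estimators (Wang and Li, 2024), and quantile effects (Han and Wang, 2026). Lu et al. (2023) and Schindl and Branson (2024) optimized quadratic criteria in fixed dimension as the acceptance probability vanishes. Kallus (2021) noted that nearly deterministic allocations take exponentially many draws. Cytrynbaum (2026) proved minimax lower bounds for general designs, in which the difficulty comes from an unknown outcome model and the covariate dimension. For a scalar estimand and a known outcome model, little difficulty remains: balancing one covariate with about seven draws removes 99% of the variance that a design can remove.

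A survival trial reports a curve, and one allocation must serve every follow-up time. Chen and Li (2026) derived the limiting processes of the Kaplan-Meier (KM) and inverse probability of censoring weighted Kaplan-Meier (IPCW-KM) estimators under Mahalanobis rerandomization. They obtained the variance reduction as a function of time and observed that it is limited by the prognostic strength of the covariates. Their theory leaves open how large this function can be over a whole window when the covariates and the criterion are chosen as well as possible. To our knowledge, no sharp answer is available.

We give such an answer for continuous survival functions. First, $p$ rerandomization covariates can explain a total of at most $4p$ along the curve, where squared correlation is integrated over log-odds time. An arctangent law refines this bound on a finite window. Second, we determine the number of draws needed for a prescribed uniform gain, over all selection rules without asymptotic conditional bias. The 99% gain above, if required between the 5th and 95th percentiles of the event time, takes more than $7\times10^{32}$ draws for every outcome law and every such rule. Third, for the KM estimator under equal allocation and independent censoring, we find the exact gain available from $n^\theta$ draws when the window extends toward the earliest events.

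These results have a common geometric source. The standardized survival indicators form a curve in Hilbert space with the covariance of a stationary Ornstein-Uhlenbeck process, a representation used by Anderson and Darling (1952). The Mahalanobis criterion can shrink only a finite-dimensional projection of this curve. We bound that projection with the eigenvalue method of Ismagilov (1968) and the Fourier argument of Li and Yau (1983). A general criterion changes the law of the whole process, and a nearly optimal one imitates faster mean reversion. Here we use exponential tilting, as in Bahadur and Ranga Rao (1960) and Lifshits (1997), with a threshold chosen to give explicit bounds for every window and gain.

Section 2 sets out the assumptions, designs, and estimators. Section 3 gives the limits on fixed windows, and Section 4 treats expanding windows. Section 5 evaluates the bounds, and Section 6 discusses their scope. All proofs are in the Supplementary Materials, which follow the references.

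## 2 Preliminaries

### 2.1 Assumptions and the log-odds time scale

Unit $i=1,\ldots,n$ has baseline covariates $Z_i$, treatment $A_i\in\{0,1\}$, and potential event and censoring times $T_i(a)$ and $C_i(a)$. Fix an arm $a$ and abbreviate $T=T(a)$ and $C=C(a)$. The estimand is $S(t)=1-F(t)=\mathbb P(T>t)$. The conditional survival functions of $T$ and $C$ are $S(t|Z)$ and $S_C(t|Z)$.

**Assumption 1** (Super-population). *The vectors $\{T_i(1),T_i(0),C_i(1),C_i(0),Z_i\}$ are independent and identically distributed.*

**Assumption 2** (Survival and censoring). *$F$ is continuous, $F(0)=0$, $F(\tau)<1$, and $F$ is strictly increasing on $[0,\tau]$. Also, $T\perp C\mid Z$, and $S_C(\tau|Z)$ is bounded away from zero.*

**Assumption 3** (Prognostic strength). *For a given $r\in(0,1]$, the correlation between any square-integrable function of $T$ and any square-integrable function of $Z$ is at most $r$.*

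Assumption 3 always holds with $r=1$. Define the log-odds time $x=\ell(t)=\log\{F(t)/S(t)\}$. A window $[t_0,t_1]\subset(0,\tau]$ has *length* $L=\ell(t_1)-\ell(t_0)$. The standardized indicators satisfy
$$k_x=\frac{1(T>t)-S(t)}{\{F(t)S(t)\}^{1/2}},\qquad \mathbb E(k_xk_{x'})=e^{-|x-x'|/2}.\tag{1}$$

Sharpness will be shown under the following law $\mathbb P_r$. The covariate $Z$ is uniform on $(0,1)$. With probability $r$ we set $T=F^{-1}(Z)$, and otherwise $T$ is an independent draw from $F$. Censoring is independent of $(T,Z)$. This law satisfies Assumption 3. For $r<1$ it also satisfies the condition $S(\tau|Z)>0$ of Chen and Li (2026).

### 2.2 Simple randomization and general rerandomization

Under simple randomization, denoted by $\mathbb P^*$, units enter arm $a$ independently with probability $\pi_a\in(0,1)$. A *rerandomization design* observes $\mathcal Z_n=(Z_1,\ldots,Z_n)$, draws independent simple randomizations up to a stopping time, and selects one of those drawn. It may use auxiliary randomness and knowledge of the population law, but not the realized outcomes. This class includes threshold rules, randomized acceptance rules, and choosing the best of a fixed number of draws. A threshold rule uses its first draw if no acceptable allocation exists.

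Let $N_n$ be the expected number of draws given $\mathcal Z_n$. The *cost* of a sequence of designs is $N=\inf\{v:\mathbb P(N_n>v)\to0\}$. Put $m_t(Z)=S(t|Z)-S(t)$.

**Assumption 4** (No conditional bias). *For each $t\in(0,\tau]$,*
$$\mathbb E\Big[n^{-1/2}\sum_{i=1}^n\{1(A_i=a)-\pi_a\}m_t(Z_i)\,\Big|\,\mathcal Z_n\Big]\overset p\to0.$$

Assumption 4 holds if $\mathbb P(A_i=a|\mathcal Z_n)=\pi_a$. It also holds for the Mahalanobis criterion, whose limiting acceptance region is symmetric. It excludes designs that deliberately bias one arm to offset the sampling error of the enrolled covariates.

### 2.3 Survival estimators and their gain

We consider estimators $\widehat S$ that satisfy the following condition.

(A1) For each $t\in(0,\tau]$, under simple randomization,
$$\sqrt n\{\widehat S(t)-S(t)\}=H_n(t)+o_p(1),\qquad H_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\frac{1(A_i=a)}{\pi_a}\psi_t(T_i,C_i,Z_i),$$
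where $\mathbb E\psi_t^2<\infty$ and $\mathbb E(\psi_t|T,Z)=1(T>t)-S(t)$.

For the KM estimator with $C\perp(T,Z)$, and for the IPCW-KM estimator with known weights,
$$\psi_t=-S(t)\int_0^t\frac{dN_T(u)-Y(u)\,d\Lambda(u)}{S(u)S_C(u-|Z)}.$$
Here $N_T$ and $Y$ are the observed counting and at-risk processes, and $\Lambda=-\log S$. The conditional mean given $(T,Z)$ is
$$-S(t)\{1(T\le t)/S(T)-1/S(t\wedge T)+1\}=1(T>t)-S(t),$$
as required. Fitting a correct, regular parametric or Cox censoring model within the arm adds a censoring-martingale integral, which has conditional mean zero.

Under simple randomization the asymptotic variance is $V(t)=\mathbb E\psi_t^2/\pi_a\ge F(t)S(t)/\pi_a$. Under a general design a limit law need not exist, so we use
$$V^{\rm rr}(t)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\big[n\{\widehat S(t)-S(t)\}^2\wedge K\big].$$
The *gain* of the design is
$$g(t)=\frac{V(t)-V^{\rm rr}(t)}{\sigma^2(t)},\qquad\sigma^2(t)=\frac{\pi_{1-a}}{\pi_a}r^2F(t)S(t).\tag{2}$$

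Lemma S1 shows that $g\le1$ for designs of finite cost under Assumption 4. Under $\mathbb P_r$, balancing the single covariate $1\{Z>F(t)\}$ brings $g(t)$ arbitrarily close to one at a chosen time. Thus $\sigma^2(t)$ is the largest possible pointwise reduction. A positive gain corresponds to a relative variance reduction of at most $\pi_{1-a}r^2g(t)$, with equality when there is no censoring.

## 3 Limits of variance reduction under rerandomization

### 3.1 The Mahalanobis criterion

Let $Z^{\rm rr}$ consist of $p$ square-integrable functions of $Z$ with nonsingular covariance. Let $R^2(t)$ be the squared multiple correlation between $1(T>t)$ and $Z^{\rm rr}$. Mahalanobis rerandomization with threshold $c$ has cost $1/\mathbb P(\chi_p^2<c)$. In the present notation, the variance formula in Theorem 2 of Chen and Li (2026) is
$$g(t)=\{1-\kappa(c)\}R^2(t)/r^2,\qquad\kappa(c)=\mathbb E(\chi_p^2\mid\chi_p^2<c)/p.\tag{3}$$

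**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) For every choice of $Z^{\rm rr}$ and every measurable $\mathcal T\subset(0,\tau]$ with $L=\int_{\mathcal T}d\ell\in(0,\infty)$,*
$$\frac1L\int_{\mathcal T}R^2\,d\ell\le\frac{2r^2}\pi\arctan\frac{2\pi p}L.\tag{4}$$
*Consequently, $\int_0^\tau R^2\,d\ell\le4pr^2$.*

*(ii) Under $\mathbb P_r$, for every window of length $L>0$ and every $p\ge4$, there are $p$ bounded covariates such that, throughout the window,*
$$R^2(t)\ge\frac{2r^2}\pi\arctan\frac{2\pi(p-3)}L.$$

*(iii) For $p=1$, the minimum of $R^2$ over a window of length $L$ is at most $4r^2/(L+4)$. This value is attained under $\mathbb P_r$.*

Let $p_0=\lceil L\tan(\pi\gamma/2)/(2\pi)\rceil$. By Theorem 1, having $R^2\ge\gamma r^2$ on the window requires at least $p_0$ covariates under every law, and $p_0+3$ suffice under $\mathbb P_r$. By (3), this is the condition for gain $\gamma$ in the limit $c\downarrow0$. The bound $4pr^2$ is a form of Hardy's inequality (Hardy et al., 1952, Theorem 327). Part (iii) shows that its constant cannot be reduced.

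### 3.2 Arbitrary balance criteria

We now allow any number of covariates and any selection rule. For $L\ge0$ and $\gamma\in(0,1)$, define
$$I=\frac{L\gamma^2}{8(1-\gamma)}+\frac12\Big(\log\frac1{1-\gamma}-\gamma\Big),\qquad J=\frac{L\gamma^2(2-\gamma)^2}{16(1-\gamma)}+\frac{\gamma^2}2-\frac{\gamma^4}{16}\big\{1-e^{-L/(1-\gamma)}\big\}.\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1–3 and Condition (A1) hold, and fix a window of length $L$.*

*(i) Every design that satisfies Assumption 4 and has $g\ge\gamma$ throughout the window has cost*
$$N\ge\max\{2,\sqrt{2\pi J}\}\,e^{I-1}.$$

*(ii) Under $\mathbb P_r$, some design satisfies Assumption 4, has $g\ge\gamma$ throughout the window, and has cost*
$$N\le\sqrt{12(1+J)}\,e^I.$$

*(iii) Along any sequence of pairs $(L,\gamma)$ with $J\to\infty$, the designs in (ii) can be chosen with $N=\{1+o(1)\}\sqrt{2\pi J}\,e^{I-1}$.*

The ratio of the bounds in (i) and (ii) is always below 6.1. Part (iii) shows that the lower bound has the exact constant for long windows or gains near one. In that part, the limit in $n$ is taken first for each pair.

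The design in (ii) is explicit. Define the standardized imbalance process
$$\xi_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\frac{1(A_i=a)-\pi_a}{\sqrt{\pi_1\pi_0}}\,y_x(Z_i),\qquad y_x(Z)=\frac{m_t(Z)}{r\{F(t)S(t)\}^{1/2}}.$$
On $[x_0,x_1]=[\ell(t_0),\ell(t_1)]$, define the measure
$$\mu=\frac\gamma{2(1-\gamma)}(\delta_{x_0}+\delta_{x_1})+\frac{\gamma(2-\gamma)}{4(1-\gamma)^2}\,dx.\tag{6}$$
An allocation is accepted when $\frac12\int\xi_n^2\,d\mu\le u$. The threshold $u$ maximizes $e^{-u}$ times the limiting acceptance probability.

Theorems 1 and 2 together show that the Mahalanobis criterion cannot attain this cost at high gain, whatever covariates it uses. If its gain is at least $\gamma$ on the window, then
$$\log N\ge\frac L{4\pi}\tan\Big(\frac{\pi\gamma}2\Big)\Big(\log\frac1{1-\gamma}-\gamma\Big);\tag{7}$$
see Section S2. For fixed $L>0$ and $\gamma\uparrow1$, the ratio of this bound to the optimal log cost is asymptotic to $4\pi^{-2}\log\{1/(1-\gamma)\}$.

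The next result constrains the entire gain curve, without reference to a window or a constant target.

**Theorem 3.** *Under Assumptions 1–4 and Condition (A1), every design of finite cost $N$ satisfies*
$$\int_0^\tau\frac{\max\{g(t),0\}^2}{1-g(t)}\,d\ell(t)\le8\log N,\qquad\limsup_{t\downarrow0}g(t)\le0.$$
*The constant 8 cannot be reduced.*

## 4 Extension to expanding windows

By Theorem 3, a gain that persists toward time zero requires the number of draws to grow with $n$. We quantify this for the actual mean squared error. Fix $\alpha\in(0,1)$ and define $t_n$ by $F(t_n)=n^{-\alpha}$, so that order $n^{1-\alpha}$ events precede $t_n$. Let
$$g_n(t)=\big[V(t)-n\mathbb E\{\widehat S(t)-S(t)\}^2\big]\big/\sigma^2(t).$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, $C\perp(T,Z)$, $\pi_1=\pi_0=1/2$, and $\widehat S$ is the KM estimator. For $\theta>0$, consider designs with $\mathbb P(A_i=1|\mathcal Z_n)=1/2$ and $N_n\le n^\theta$ almost surely. Every sequence of such designs satisfies*
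$$\limsup_{n\to\infty}\inf_{t\in[t_n,\tau]}g_n(t)\le\gamma^*=\frac2{1+\sqrt{1+\alpha/(2\theta)}}.$$
*Under $\mathbb P_r$, for every $\gamma<\gamma^*$, some sequence of such designs has $\liminf_n\inf_{t\in[t_n,\tau]}g_n(t)\ge\gamma$.*

Equivalently, a uniform gain $\gamma$ has the sharp cost exponent $\theta=\alpha\gamma^2/\{8(1-\gamma)\}$. In this setting, $n^{o(1)}$ draws give no positive uniform gain.

## 5 Numerical illustration

Take the window between the 5th and 95th percentiles of $T$, assumed to lie within follow-up, so that $L=2\log19$. With equal allocation, Theorem 1(iii) shows that Mahalanobis rerandomization on one covariate cannot reduce the variance by more than 20.3% throughout this window. At a single time, the reduction can approach 50%. Table 1 evaluates the other bounds directly from the formulas.

**Table 1.** Requirements for gain $\gamma$. Covariate counts refer to the limit $c\downarrow0$. In each range, the lower end is necessary under every law and the upper end is sufficient under $\mathbb P_r$. The last column uses one indicator covariate under $\mathbb P_r$.

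| $\gamma$ | Covariates, whole window | Draws, whole window, any criterion | Draws, one time |
|---|---|---|---|
| 0.80 | 3 to 6 | 20 to 95 | 1.7 |
| 0.90 | 6 to 9 | $1.4\times10^3$ to $6.1\times10^3$ | 2.4 |
| 0.95 | 12 to 15 | $4.2\times10^6$ to $1.7\times10^7$ | 3.3 |
| 0.99 | 60 to 63 | $7.3\times10^{32}$ to $2.9\times10^{33}$ | 7.3 |

## 6 Discussion

Prognostic strength limits the variance reduction at each time. Our results identify a second limit, set by the log-odds length of the reported window, which remains even when the covariates predict the event time perfectly. Under $\mathbb P_r$, moderate uniform gains are inexpensive. Under every law, nearly complete gains on a wide window are out of reach of repeated drawing.

The attaining law $\mathbb P_r$ is favorable to the designer, and a given trial may allow less. The results concern pointwise variances of one treatment-specific curve, considered simultaneously in time. They do not determine the narrowest confidence band. They also do not concern the debiased machine learning estimator, whose limit Chen and Li (2026) found to be unchanged by rerandomization. Finally, the cost bounds apply to selection among simple randomizations. Stratification and matching generate balanced allocations directly and are not subject to them. This is a reason to prefer such designs when precision is wanted across a wide window.

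# Supplementary Materials

## S1 Reduction to an Ornstein-Uhlenbeck process

Let $W$ be the centered Gaussian process with covariance $e^{-|x-x'|/2}$. It solves $dW=-\frac12W\,dx+dB$, where $B$ is a Brownian motion.

Since $y_x=\mathbb E(k_x|Z)/r$, Assumption 3 and (1) show that $e^{-|x-x'|/2}-\mathbb E(y_xy_{x'})$ is positive semidefinite. Let $\chi$ be a centered Gaussian process with this covariance, independent of everything else. It has a continuous version because its increments have smaller variance than those of $W$. Put $W_n=\xi_n+\chi$. Under $\mathbb P_r$, $y_x$ is the standardized indicator of $\{Z>F(t)\}$, so $\chi=0$.

The functions $y_x$ are uniformly bounded on compact windows. By the Hilbert space central limit theorem, under $\mathbb P^*$, $W_n$ converges weakly to $W$ in $L^2(\nu)$ for every finite measure $\nu$ on such a window.

For any set $\mathcal A$ of allocations, the expected number of draws falling in $\mathcal A$, given $\mathcal Z_n$, is $N_n\mathbb P^*(\mathcal A)$ by Wald's identity. Hence
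$$\mathbb P\{(A_1,\ldots,A_n)\in\mathcal A\mid\mathcal Z_n\}\le N_n\mathbb P^*(\mathcal A).\tag{S1}$$

**Lemma S1.** *Suppose Assumptions 1–4 and (A1) hold and $N<\infty$. The design can be modified, without changing $g$, so that $N_n\le N_n'$ for constants $N_n'\to N$. After this modification,*
$$1-g(t)=\limsup_n\mathbb EW_n(x)^2.$$

*Proof.* Choose $N_n'\to N$ with $\mathbb P(N_n>N_n')\to0$, and use simple randomization on that event. The law of the data changes by $o(1)$ in total variation, so $g$ is unchanged. Assumption 4 still holds.

Now $\mathbb P\le N_n'\mathbb P^*$ by (S1). The expansion in (A1) and the uniform integrability of $H_n(t)^2$ therefore pass from $\mathbb P^*$ to $\mathbb P$. Thus $V^{\rm rr}(t)=\limsup_n\mathbb EH_n(t)^2$.

Put $v_t(Z)=\mathrm{Var}(\psi_t|Z)$ and $\eta_n=n^{-1/2}\sum_im_t(Z_i)$. Conditioning on the covariates and assignments gives
$$\mathbb EH_n(t)^2=\mathbb E\Big\{\frac1{n\pi_a^2}\sum_i1(A_i=a)v_t(Z_i)\Big\}+\mathbb E\{\eta_n+\sigma(t)\xi_n(x)\}^2.\tag{S2}$$
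The first term tends to $\mathbb Ev_t/\pi_a$ by the law of large numbers in $L^1(\mathbb P^*)$. The variable $\mathbb E\{\xi_n(x)|\mathcal Z_n\}$ is bounded by (S1) and tends to zero in probability, so $\mathbb E\{\eta_n\xi_n(x)\}\to0$. Also $\mathbb E\eta_n^2=\mathbb Em_t^2$ under every design. Subtracting (S2) from its version under $\mathbb P^*$ yields $g(t)=\mathbb Ey_x^2-\limsup_n\mathbb E\xi_n(x)^2$. Finally, $\mathbb E\chi(x)^2=1-\mathbb Ey_x^2$. ∎

## S2 Proof of Theorem 1 and of (7)

*Part (i).* Let $h_1,\ldots,h_p$ be an orthonormal basis of the span of the centered covariates, and put $\tilde h_j=\mathbb E(h_j|T)$. By Assumption 3, the Gram matrix of the $\tilde h_j$ has norm at most $r^2$. With $\Pi$ the projection onto their span,
$$R^2(t)=\sum_j\{\mathbb E(k_x\tilde h_j)\}^2\le r^2\|\Pi k_x\|^2.$$

For a finite measure $\nu$, define the operator $De=\int e(x)k_x\,d\nu(x)$ on $L^2(\nu)$. Then $\int\|\Pi k_x\|^2d\nu=\mathrm{tr}(\Pi DD^*)$. This is at most the sum of the $p$ largest eigenvalues of $D^*D$, the integral operator with kernel (1).

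Take $\nu$ to be Lebesgue measure on $\ell(\mathcal T)$. Let $e_1,\ldots,e_p$ be the corresponding orthonormal eigenfunctions, extended by zero. The Fourier transform of $e^{-|x|/2}$ is $(\omega^2+1/4)^{-1}$, so the eigenvalue sum equals
$$\frac1{2\pi}\int\frac{w(\omega)}{\omega^2+1/4}\,d\omega,\qquad w(\omega)=\sum_{j=1}^p\Big|\int e_j(x)e^{-i\omega x}dx\Big|^2.$$
Bessel's inequality gives $w\le L$, and Plancherel's theorem gives $\int w=2\pi p$. Under these constraints the integral is largest when $w=L$ on $|\omega|\le\pi p/L$ and $w=0$ elsewhere. Its value is then $(2L/\pi)\arctan(2\pi p/L)\le4p$. This proves (4), and monotone convergence gives the bound on $(0,\tau]$.

*Part (ii).* Translate the window to $[0,L]$. Under $\mathbb P_r$, the $y_x$ have covariance (1), and $R^2(t)=r^2\|\Pi y_x\|^2$, where $\Pi$ now projects onto the span of the centered covariates.

Let $\Omega=\{\pi k/L:k\in\mathbb Z,\ k\equiv p-3\pmod2\}$. The functions $L^{-1/2}e^{i\omega x}$, $\omega\in\Omega$, form an orthonormal basis of $L^2[0,L]$. Exactly $p-2$ of them have $|\omega|\le\omega_0=\pi(p-3)/L$. Let $e_1,\ldots,e_{p-2}$ be a real basis of their span. Use the covariates
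$$y_0,\qquad y_L,\qquad\int_0^Le_j(x)y_x\,dx\quad(j=1,\ldots,p-2).$$
They are bounded. They are linearly independent because kernel (1) has a strictly positive Fourier transform.

Let $h$ be a unit vector orthogonal to these covariates, and put $f(x)=\mathbb E(hy_x)$. Then $f(0)=f(L)=0$, and the coefficients $c_\omega$ of $f$ in the above basis vanish for $|\omega|\le\omega_0$. The process $e^{x/2}y_x$ has orthogonal increments with variance measure $e^xdx$. By Bessel's inequality, $f$ is therefore absolutely continuous, with
$$1\ge\int_0^L(f'+f/2)^2=\int_0^L(f'^2+f^2/4)=\sum_{\omega\in\Omega}(\omega^2+1/4)|c_\omega|^2.$$
Both equalities use the zero boundary values. The frequencies have spacing $2\pi/L$, so the Cauchy-Schwarz inequality gives
$$f(x)^2\le\frac1L\sum_{\omega\in\Omega,\,|\omega|>\omega_0}\frac1{\omega^2+1/4}\le\frac1\pi\int_{\omega_0}^\infty\frac{d\omega}{\omega^2+1/4}=1-\frac2\pi\arctan(2\omega_0).$$
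The supremum of $f(x)^2$ over $h$ is $1-\|\Pi y_x\|^2$, which proves (ii).

*Part (iii).* For $\nu=dx+2\delta_0+2\delta_L$ on $[0,L]$, direct integration gives $\int e^{-|x-x'|/2}d\nu(x')=4$ for every $x\in[0,L]$. The symmetric positive kernel therefore has operator norm 4. The trace bound in part (i) gives $(L+4)\min R^2\le4r^2$. Under $\mathbb P_r$, the covariate $\int y_x\,d\nu(x)$ has covariance 4 with each $y_x$ and variance $4(L+4)$, so it attains the bound. ∎

*Proof of (7).* Since $R^2\le r^2$, formula (3) and $g\ge\gamma$ imply both $\kappa(c)\le1-\gamma$ and $R^2\ge\gamma r^2$. Hence $p\ge L\tan(\pi\gamma/2)/(2\pi)$. For $z=\gamma/(1-\gamma)$, Jensen's inequality gives
$$e^{-p\gamma/2}\le\mathbb E(e^{-z\chi_p^2/2}\mid\chi_p^2<c)\le N(1-\gamma)^{p/2}.$$
Taking logarithms proves (7). ∎

## S3 Proof of Theorem 2

### S3.1 A lemma on Gaussian quadratic forms

**Lemma S2.** *Let $\zeta_j$ be independent standard normal variables and $U=\frac12\sum_j\lambda_j\zeta_j^2$, where the $\lambda_j$ are positive and summable. Put*
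$$\beta_j=\frac{\lambda_j}{1+\lambda_j},\qquad u_0=\frac12\sum_j\beta_j,\qquad J=\frac12\sum_j\beta_j^2,\qquad I=-u_0-\log\mathbb Ee^{-U}.$$

*(a) $\mathbb E(u_0+1-U)_+\le e^{1-I}/\max\{2,\sqrt{2\pi J}\}$.*

*(b) If $u$ maximizes $e^{-u}\mathbb P(U\le u)$, then $\mathbb E(\zeta_j^2|U\le u)\le1-\beta_j$ for every $j$, and $\mathbb P(U\le u)\ge e^{-I}/\sqrt{12(1+J)}$.*

*(c) As $J\to\infty$, there are events $\{\frac12\sum_j\tilde\lambda_j\zeta_j^2\le\tilde u\}$, with $0<\tilde\lambda_j\le\lambda_j$, that satisfy the same moment bounds and have probability at least $\{1-o(1)\}e^{1-I}/\sqrt{2\pi J}$.*

*Proof.* Let $G$ be the continuous distribution function of $U$, and let $\mathcal E$ be an independent standard exponential variable. Tilting by $e^{-U}$ makes the $\zeta_j$ independent normal variables with variances $1-\beta_j$. It follows that
$$f(v)=e^{-v}G(v)/\mathbb Ee^{-U}=e^{I+u_0-v}G(v)\tag{S3}$$
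is the density of $\frac12\sum_j\beta_j\zeta_j^2+\mathcal E$. This variable has variance $1+J$.

(a) Let $f_2$ be the convolution of $f$ with the standard exponential density. By (S3),
$$\mathbb E(u_0+1-U)_+=\int_0^{u_0+1}G(v)\,dv=e^{1-I}f_2(u_0+1).$$
Since $1+\beta_j^2z^2\ge(1+z^2)^{\beta_j^2}$, the Fourier transform of $f_2$ has modulus at most $(1+z^2)^{-1-J/2}$. Fourier inversion, the substitution $z=\tan\phi$, and $\cos\phi\le e^{-\phi^2/2}$ give
$$f_2\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos^J\!\phi\,d\phi\le\min\{1/2,(2\pi J)^{-1/2}\}.$$

(b) The density $f$ is continuous and vanishes at zero and at infinity, so it has a maximizer $u$. Weighting a $\chi_1^2$ law by its value gives the $\chi_3^2$ law, which is that of $\chi_1^2+2\mathcal E$. Hence $\mathbb E\{\zeta_j^21(U\le v)\}=\mathbb EG(v-\lambda_j\mathcal E)$. By (S3) and a change of variable,
$$\mathbb E(\zeta_j^2|U\le u)=(1-\beta_j)(1-d_j),\qquad d_j=1-\frac{\mathbb Ef(u-\beta_j\mathcal E)}{f(u)}\ge0.\tag{S4}$$

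The density of $U+\lambda_j\mathcal E$ at $v$ is $\{G(v)-\mathbb EG(v-\lambda_j\mathcal E)\}/\lambda_j$. Thus, for $h>0$,
$$\mathbb E\{U1(u<U\le u+h)\}=\frac12\sum_j\int_u^{u+h}\{G(v)-\mathbb EG(v-\lambda_j\mathcal E)\}\,dv.$$
Since $u$ is a maximizer, the left side is at most $(u+h)(e^h-1)G(u)$. The integrands on the right are continuous and nonnegative. Dividing by $hG(u)$ and applying Fatou's lemma as $h\downarrow0$ gives
$$u\ge\frac12\sum_j\{1-\mathbb E(\zeta_j^2|U\le u)\}.\tag{S5}$$
By (S4) and (S5), $u\ge u_0$, so $G(u)\ge e^{-I}f(u)$. A density bounded by $f(u)$ has variance at least $1/\{12f(u)^2\}$. This proves (b).

(c) Consider the density $\sqrt Jf(u_0+\sqrt J\,\cdot)$. Since $\beta_j\le1$, its Fourier transform converges to $e^{-z^2/2}$ by Lyapunov's theorem. For $J\ge4$, its modulus is at most $(1+z^2/J)^{-J/2}\le(1+z^2/4)^{-2}$. By dominated convergence, the density and its first two derivatives converge uniformly to those of the standard normal law.

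Consequently $(u-u_0)/\sqrt J\to0$ and $f(u)\sim(2\pi J)^{-1/2}$. Since $f'(u)=0$, Taylor's theorem gives $1-f(u-z)/f(u)=\{1+o(1)\}z^2/(2J)$, uniformly for bounded $z$. The left side is nonnegative for all $z$, and $\mathbb E\mathcal E^2=2$. Truncating $\mathcal E$ in (S4) therefore shows that
$$d_j\ge\{1-o(1)\}\beta_j^2/J\quad\text{uniformly in }j.\tag{S6}$$

Fix $\vartheta\in(0,1)$, and define new weights by
$$1-\tilde\beta_j=\frac{1-\beta_j}{1-\vartheta\beta_j^2/J},\qquad\tilde\lambda_j=\frac{\tilde\beta_j}{1-\tilde\beta_j}.$$
Then $(1-1/J)\beta_j\le\tilde\beta_j\le\beta_j$, so $\tilde J\sim J$. Apply the preceding argument to these weights, with density $\tilde f$ and maximizer $\tilde u$. For large $J$, (S6) gives $\tilde d_j\ge\vartheta\beta_j^2/J$. By (S4), the conditional second moments are then at most $1-\beta_j$, and (S5) gives $\tilde u\ge u_0$. By (S3), the probability of the event is
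$$\tilde f(\tilde u)e^{\tilde u}\prod_j(1-\tilde\beta_j)^{1/2}\ge\tilde f(\tilde u)e^{-I}\prod_j(1-\vartheta\beta_j^2/J)^{-1/2}\ge\{1-o(1)\}\frac{e^{\vartheta-I}}{\sqrt{2\pi J}}.$$
Letting $\vartheta\uparrow1$ sufficiently slowly proves (c). ∎

### S3.2 The change of measure

Translate the window to $[0,L]$. Put $s=1-\gamma$ and $U=\frac12\int W^2d\mu$, with $\mu$ from (6). Let $P$ be the law of $W$. Let $Q$ be the stationary law of the diffusion $dW=-W\,dx/(2s)+dB$, which has covariance $se^{-|x-x'|/(2s)}$.

Girsanov's formula, the ratio of the initial normal densities, and $\int_0^LW\,dW=\{W(L)^2-W(0)^2-L\}/2$ give
$$\begin{aligned}\log\frac{dQ}{dP}&=\frac12\log\frac1s-\frac\gamma{2s}W(0)^2-\frac\gamma{2s}\int_0^LW\,dW-\frac{1-s^2}{8s^2}\int_0^LW^2dx\\&=\frac12\log\frac1s+\frac{\gamma L}{4s}-U.\end{aligned}$$
Thus $Q$ is the tilt of $P$ by $e^{-U}$.

By Mercer's theorem in $L^2(\mu)$, we have $W(x)=\sum_j\sqrt{\lambda_j}\zeta_je_j(x)$ in mean square at every $x\in[0,L]$. Then $U$ has the form in Lemma S2, with
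$$u_0=\mathbb E_QU=\frac s2\mu([0,L])=\frac\gamma2+\frac{\gamma(2-\gamma)L}{8s},\qquad I=\frac12\log\frac1s+\frac{\gamma L}{4s}-u_0.$$
Writing $b=1-\gamma/2$ and $l=L/s$, we also have
$$J=\mathrm{Var}_QU=\frac{s^2}2\iint e^{-|x-x'|/s}d\mu\,d\mu=\frac{\gamma^2}4\big\{1+e^{-l}+2b(1-e^{-l})+b^2(l-1+e^{-l})\big\}.$$
These expressions simplify to (5).

### S3.3 Completion of the proof

For (i), assume $N<\infty$ and modify the design as in Lemma S1. Put $U_n=\frac12\int W_n^2d\mu$. Since $\mathbb EW_n(x)^2\le N_n'$, the reverse Fatou lemma gives $\limsup_n\mathbb EU_n\le u_0$. Therefore
$$1\le\liminf_n\mathbb E(u_0+1-U_n)_+\le\lim_nN_n'\,\mathbb E^*(u_0+1-U_n)_+=N\,\mathbb E(u_0+1-U)_+.$$
Lemma S2(a) gives the claim.

For (ii) and (iii), let $\mathcal K$ be the event in Lemma S2(b) or (c), respectively. It is a sublevel set of a continuous quadratic form on $L^2(\mu)$, and its boundary has $P$-probability zero. It is invariant under a change of sign of any $\zeta_j$. Hence $\mathbb E\{W(x)|\mathcal K\}=0$ and
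$$\mathbb E\{W(x)^2|\mathcal K\}\le\sum_j\lambda_j(1-\beta_j)e_j(x)^2=\mathbb E_QW(x)^2=1-\gamma.\tag{S7}$$

Under $\mathbb P_r$, accept the first draw with $\xi_n\in\mathcal K$. Fix $x$. For almost every covariate sequence, the conditional law of a candidate $\xi_n$ converges to that of $W$ in $L^2(\mu+\delta_x)$. Indeed, finite-dimensional projections converge by Lindeberg's theorem. The expected squared norm of the remaining coordinates converges to its population value by the strong law, which gives tightness.

It follows that $N_n\to1/P(\mathcal K)$ almost surely. The conditional fourth moment of a candidate $\xi_n(x)$ is bounded, so the first two moments of the accepted value converge as well. This verifies Assumption 4. After the modification in Lemma S1, the conditional second moments are bounded, so their expectations also converge. Lemma S1 and (S7) now give $g\ge\gamma$. ∎

## S4 Proof of Theorem 3

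Modify the design as in Lemma S1, and put $s_n(x)=\mathbb EW_n(x)^2\le N_n'$. By Minkowski's inequality and (S1),
$$|s_n(x)^{1/2}-s_n(x')^{1/2}|^2\le N_n'|x-x'|.$$
Along a subsequence, $s_n$ therefore converges locally uniformly on $(-\infty,\ell(\tau)]$ to a continuous function $s\le\min(N,1-g)$. The bound $\mathbb P\{|W_n(x)|\le z\}\le Nz+o(1)$, applied at $z=1/(2N)$, gives $s\ge1/(8N^2)$.

Let $b$ be smooth with compact support in the open half-line, and define
$$\Psi(w)=\frac12\int\{b+(b'-b-b^2)w^2\}\,dx.$$
By Itô's formula, $\Psi(W)=-\int bW\,dB-\frac12\int b^2W^2dx$. Hence $\mathbb Ee^{\Psi(W)}\le1$. For fixed $K$, Jensen's inequality and weak convergence give
$$\mathbb E\{\Psi(W_n)\wedge K\}\le\log\big[N_n'\,\mathbb E^*e^{\Psi(W_n)\wedge K}\big]\le\log N+o(1).$$
The variables $\Psi(W_n)$ have bounded second moments, so the truncation can be removed. With $h=1-s$, we obtain
$$\int(b-b')h-\int b^2s\le2\log N.$$

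Optimizing over scalar multiples of $b$ gives $\{\int(b-b')h\}^2\le8\log N\int b^2s$. By the Riesz representation theorem, the distribution $h+h'$ is a function, and
$$\int\frac{(h+h')^2}{1-h}\,dx\le8\log N.$$
In particular, $h$ is locally absolutely continuous and $h+h'\in L^2$. Since $h$ is bounded,
$$h(x)=\int_{-\infty}^xe^{z-x}(h+h')(z)\,dz\to0\quad\text{as }x\to-\infty.$$

Finally,
$$\frac{(h+h')^2}{1-h}\ge\frac{h^2}{1-h}+2\{-h-\log(1-h)\}'.$$
The expression in braces is nonnegative and vanishes at $-\infty$. Integration gives $\int h^2/(1-h)\le8\log N$. Both assertions follow because $g\le h$ and $\max(z,0)^2/(1-z)$ is nondecreasing for $z<1$. Theorem 2(ii), with $L\to\infty$, shows that the constant is sharp. ∎

## S5 Proof of Theorem 4

Let $\mathcal X_n=[\ell(t_n),\ell(\tau)]$, which has length $\alpha\log n+O(1)$. Put $\delta=(1-\alpha)/4$. Call an event *negligible* if its probability is $O(n^{-K})$ for every $K$. Constants denoted by $c$ or $c_k$ may change from line to line. By (S1), $\mathbb P\le n^\theta\mathbb P^*$.

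### S5.1 The KM remainder

Under $\mathbb P^*$, for every $k\ge2$,
$$\Big\|\sup_{t\le\tau}|\widehat S(t)-S(t)-n^{-1/2}H_n(t)|\Big\|_k=O(n^{-1}).\tag{S8}$$
Bounds of this kind are classical (Major and Rejtő, 1988); we include a short derivation.

Let $\bar Y$ and $\bar M$ be the sums of the at-risk processes and event martingales over arm $a$. On $\{\bar Y(\tau)>0\}$, the product-limit identity (Fleming and Harrington, 1991, Section 3.2) states that
$$\widehat S(t)-S(t)=-S(t)\int_0^tq\,d\bar M,\qquad q(u)=\frac{\widehat S(u-)}{S(u)\{\bar Y(u)\vee1\}}.$$
The linear term has the same form with $q_0(u)=2/\{nS(u)S_C(u-)\}$.

The quadratic variation of $\bar M$ is at most $n$. For a bounded predictable integrand $w$, the Burkholder-Davis-Gundy inequality therefore gives
$$\Big\|\sup_{t\le\tau}\Big|\int_0^tw\,d\bar M\Big|\Big\|_k\le c_k\sqrt n\,\big\|\sup|w|\big\|_k.$$
Outside an exponentially unlikely event, $\bar Y(\tau)\ge cn$ for some $c>0$. Taking $w=q$ gives $\|\sup|\widehat S-S|\|_k=O(n^{-1/2})$. Together with the Dvoretzky-Kiefer-Wolfowitz inequality for $\bar Y/n$, this gives $\|\sup|q-q_0|\|_k=O(n^{-3/2})$. Taking $w=q-q_0$ proves (S8).

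Under the design, the mean square of this remainder is $O(n^{-2+2\theta/k})$, which is $o(n^{-1-\alpha})$ for large $k$. Because $\mathbb P(A_i=a|\mathcal Z_n)=1/2$, identity (S2) gives exactly
$$\mathbb EH_n(t)^2=V(t)-\sigma^2(t)\{1-\mathbb EW_n(x)^2\}.$$
On $[t_n,\tau]$, $\sigma^2(t)$ is at least a positive multiple of $n^{-\alpha}$. Also $V(t)/\sigma^2(t)$ is bounded, since $V(t)=2S(t)^2\int_0^tdF(u)/\{S(u)^2S_C(u-)\}$. Minkowski's inequality now yields, uniformly on the window,
$$1-g_n(t)=\mathbb EW_n(x)^2+o(1)\{1+\mathbb EW_n(x)^2\}.\tag{S9}$$

### S5.2 A relative Gaussian approximation

**Lemma S3.** *Fix $c_0>0$. For each measure $\nu$ on $\mathcal X_n$ with mass at most $c_0\log n$, outside a negligible covariate event,*
$$\mathbb E^*\big(e^{-\frac12\int W_n^2d\nu}\,\big|\,\mathcal Z_n\big)=\{1+O(n^{-\delta})\}\,\mathbb Ee^{-\frac12\int W^2d\nu}.$$
*The exceptional event may depend on $\nu$, but all bounds are uniform in $\nu$.*

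*Proof.* Let $\mathbb G$ be an independent isonormal Gaussian process on $L^2(\nu)$, so that $e^{-\|w\|^2/2}=\mathbb Ee^{i\mathbb G(w)}$. Put
$$D_i=\mathbb G\{y(Z_i)\},\qquad\varsigma^2=\mathbb E(D_1^2|\mathbb G),\qquad\Xi=\mathbb E(e^{i\mathbb G(\chi)}|\mathbb G)\in(0,1].$$
The assignments enter $\xi_n$ as independent signs. The process $W$ has the law of $\chi$ plus an independent Gaussian process with the covariance of $y(Z)$. The two expectations in the lemma are therefore
$$\mathbb E_{\mathbb G}\Big\{\Xi\prod_{i=1}^n\cos(D_i/\sqrt n)\Big\}\quad\text{and}\quad\mathbb E_{\mathbb G}\big(\Xi e^{-\varsigma^2/2}\big).\tag{S10}$$

We have $\|y(Z)\|^2\le cn^\alpha\log n$ and $\mathbb E\|y(Z)\|^2\le c\log n$. Gaussian moment formulas and Minkowski's integral inequality give, for $k\ge2$,
$$\|\varsigma^2\|_k\le c_k\log n,\qquad\|\mathbb E(D_1^4|\mathbb G)\|_{k/2}\le c_kn^\alpha\log^2n,\qquad\mathbb E|D_1|^{2k}\le c_kn^{\alpha(k-1)}\log^kn.$$
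Given $\mathbb G$, the $D_i$ are independent and identically distributed. Rosenthal's inequality gives
$$\mathbb E\Big|\frac1n\sum_iD_i^2-\varsigma^2\Big|^k\le c_k\Big[n^{-k/2}\,\mathbb E\{\mathbb E(D_1^4|\mathbb G)^{k/2}\}+n^{1-k}\,\mathbb E|D_1|^{2k}\Big]\le c_k(n^{-2\delta}\log n)^k.$$
Thus, outside a negligible joint event,
$$\Big|\frac1n\sum_iD_i^2-\varsigma^2\Big|\le n^{-\delta},\qquad\varsigma^2\le n^\delta,\qquad\max_iD_i^2\le n^{\alpha+\delta}.$$
These bounds imply $n^{-2}\sum_iD_i^4\le2n^{-2\delta}$. Expanding $\log\cos$ shows that the product in (S10) equals $e^{-\varsigma^2/2}\{1+O(n^{-\delta})\}$.

By Jensen's inequality, the second expectation in (S10) is at least $n^{-c_0/2}$. By Markov's inequality, the conditional probability of the exceptional joint event given $\mathcal Z_n$ is at most $n^{-c_0/2-\delta}$, outside a negligible covariate event. Both integrands in (S10) are bounded by one in absolute value, so the lemma follows. ∎

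### S5.3 The upper bound on the gain

Fix $\gamma\in(0,1)$, and use $\mu,U,U_n,u_0,I,J,Q$ from Section S3 for the window $\mathcal X_n$. Then $\mu(\mathcal X_n)$ and $J$ are $O(\log n)$, and
$$I=\frac{\alpha\gamma^2}{8(1-\gamma)}\log n+O(1).$$
Suppose $\limsup_n\inf_tg_n(t)>\gamma$. By (S9), $\sup_x\mathbb EW_n(x)^2\le1-\gamma$ along a subsequence, and hence $\mathbb EU_n\le u_0$. Jensen's inequality and Lemma S3 give
$$e^{-u_0}\le\mathbb Ee^{-U_n}\le n^\theta\,\mathbb E^*e^{-U_n}=\{1+o(1)\}n^\theta e^{-u_0-I}.$$
Thus $\alpha\gamma^2/\{8(1-\gamma)\}\le\theta$, which is equivalent to $\gamma\le\gamma^*$.

### S5.4 Attainment

Work under $\mathbb P_r$, where $W_n=\xi_n$. Fix $0<\gamma<\gamma^*$, and choose $\epsilon>0$ with $\alpha\gamma^2/\{8(1-\gamma)\}+\epsilon<\theta$. Put $u=u_0-\epsilon\log n$.

Accept each draw with probability $\min(1,e^{u-U_n})$. If the resulting acceptance probability given $\mathcal Z_n$ is below $n^{-\theta}$, use simple randomization instead. Then $N_n\le n^\theta$. The rule is invariant under exchanging the arms, so $\mathbb P(A_i=1|\mathcal Z_n)=1/2$.

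Let $Q_n$ be the conditional law of the allocation with density proportional to $e^{-U_n}$ relative to $\mathbb P^*$. The following statements hold outside negligible covariate events. For fixed $h>0$,
$$\mathbb E_Qe^{-hU}=\prod_j(1+h\beta_j)^{-1/2}\le e^{-hu_0+h^2J/2}.$$
Apply Lemma S3 to $\mu$ and $(1+h)\mu$. For sufficiently small $h$, Markov's inequality gives
$$Q_n(U_n<u)\le2\exp(-h\epsilon\log n+h^2J/2)\to0.$$
The acceptance probability is therefore at least
$$e^u\,\mathbb E^*(e^{-U_n}|\mathcal Z_n)\,Q_n(U_n\ge u)=\{1+o(1)\}n^{-\epsilon}e^{-I},$$
which exceeds $n^{-\theta}$ for large $n$. The law of the accepted allocation is at most $Q_n/Q_n(U_n\ge u)=\{1+o(1)\}Q_n$.

It remains to bound second moments under $Q_n$. Fix $x\in\mathcal X_n$ and put $h_n=n^{-\delta/2}$. Lemma S3, applied to $\mu$ and to $\mu$ with an added atom of mass $h_n$ at $x$, gives
$$\mathbb E_{Q_n}e^{-h_nW_n(x)^2/2}=\{1+h_n(1-\gamma)\}^{-1/2}+O(n^{-\delta}).$$
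By Bernstein's inequality, $n^{-1}\sum_iy_x(Z_i)^2\le2$ outside a negligible event. Also $Q_n\le n^c\,\mathbb P^*(\cdot|\mathcal Z_n)$, by Lemma S3 and $u_0+I=O(\log n)$. Hoeffding's inequality then gives $Q_n\{|W_n(x)|>z\}\le2n^ce^{-z^2/4}$, so $\mathbb E_{Q_n}W_n(x)^4=O(\log^2n)$. Since $z\le1-e^{-z}+z^2/2$ for $z\ge0$,
$$\mathbb E_{Q_n}W_n(x)^2\le\frac2{h_n}\big\{1-\mathbb E_{Q_n}e^{-h_nW_n(x)^2/2}\big\}+\frac{h_n}4\,\mathbb E_{Q_n}W_n(x)^4=1-\gamma+o(1).$$

All bounds are uniform in $x$. On the exceptional events we use the deterministic bound $W_n(x)^2\le cn^{1+\alpha}$. It follows that $\sup_{x\in\mathcal X_n}\mathbb EW_n(x)^2\le1-\gamma+o(1)$, and (S9) completes the proof. ∎
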